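# Shared Processor Scheduling: Strong NP-Hardness for Many Processors and an Exact Algorithm for One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shared processor scheduling each job runs on its private processor and may at the same time use any number of $m$ processors shared by all jobs. The objective is to maximize the total weighted overlap. Dereniowski and Kubiak asked for the computational complexity of this problem. We prove that it is NP-hard in the strong sense when $m$ is part of the input, even if all shared processors are free of charge, and that it then has no FPTAS unless P = NP. A single shared processor behaves differently. For $m=1$ and $n$ jobs with integer data bounded by $P$, we find an optimal schedule in time $(nP)^{O(\log n)}$. This case is therefore not strongly NP-hard unless all of NP can be solved in quasi-polynomial time. Completion times may need $n$ bits even for bounded data, so the algorithm cannot tabulate them. It works with piecewise linear value functions instead, and the main step is a quasi-polynomial bound on the number of their pieces.

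## 1 Introduction

A manufacturer can finish an order sooner by handing part of it to a subcontractor while its own plant works on the rest. A subcontractor with several such customers must decide whom to serve first. Each waiting customer keeps working, so the amount that it can still subcontract shrinks over time. Shared processor scheduling models this situation. The orders are *jobs*, the plants are *private* processors, and the subcontractor's machines are *shared* processors. The time a job spends on shared processors is its *overlap*, and each unit of overlap is rewarded at the job's weight.

Consider one free shared processor, a job of size 4 and weight 3, and a job of size 8 and weight 4. If the heavier job goes first, it can occupy the interval $(0,4)$ and earn 16, by which time the other job is finished. Serving the lighter job in $(0,2)$ and the heavier one in $(2,5)$ earns 18. In the latter schedule each job ends on the shared processor exactly when it ends on its private one. Such schedules are called *synchronized*.

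Dereniowski and Kubiak [7] introduced the *multiprocessor* (MP) mode, in which a job may use several shared processors at once. They proved that some optimal schedule is synchronized and serves one job at a time, just as a single processor does. They left the complexity open, both for one shared processor and for many. We show that, despite this resemblance, the two cases fall on different sides of strong NP-hardness, unless NP has quasi-polynomial algorithms.

### 1.1 Related Work

Vairaktarakis and Aydinliyim [13] solve the problem with one shared processor and equal weights by ordering the jobs by processing time. Hezarkhani and Kubiak [11] extend this to preemptive schedules and study coordination by prices. For arbitrary weights, [6] gives a $1/2$-approximation. It also solves *antithetical* instances, in which a shorter job is never lighter than a longer one. In the MP mode, [7] obtains the ratio $\frac12+\frac1{4(m+1)}$, and solves by linear programming both antithetical instances and instances with a prescribed order of completions.

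If each job is confined to one of the $m$ shared processors, the problem is strongly NP-hard [5]. That variant requires the jobs to be partitioned among the processors. The MP mode does not, so the result does not carry over.

With identical shared processors the problem is related to time-dependent scheduling, surveyed by Cheng, Ding and Lin [4]. There, minimizing total weighted completion time is NP-hard when processing times decrease linearly at job-dependent rates [2]. Our reduction gives strong NP-hardness for one common rate that is part of the input (Corollary 2.3).

Our proofs use several earlier ideas. The symmetry between processing times and weights, and the use of instances in which every job order is feasible, come from [5]. Marker jobs are a standard device in reductions from 3-Partition [9]. The halving step in Section 4 follows Gusfield's bound for parametric shortest paths [10], see also [8]. That bound does not apply directly, because our path costs are not additive. The monotonicity argument that replaces additivity was suggested by the ordering of minimizers in Aubry–Mather theory [1, 12].

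### 1.2 Problem Formulation

There are $n$ jobs, and job $j$ has processing time $p_j\ge0$ and weight $w_j\ge0$. The shared processors $\mathcal M_1,\dots,\mathcal M_m$ have costs $c_1,\dots,c_m\ge0$.

A *schedule* $\mathcal S$ runs job $j$ on its private processor in an interval $(0,C_j)$, and on shared processors in finitely many *pieces* contained in $(0,C_j)$. The pieces of $j$ have total length $p_j-C_j$. Pieces on the same processor are disjoint, but a job may run on different processors simultaneously. If $e_{ij}$ is the total length of the pieces of $j$ on $\mathcal M_i$, the *total weighted overlap* is
$$\Sigma(\mathcal S)=\sum_{i,j}e_{ij}(w_j-c_i).$$
We seek a schedule that maximizes it, and denote the maximum by $\mathrm{OPT}$.

### 1.3 Outline

Our two results are the following.

**Theorem 1.1.** *If $m$ is part of the input, then maximizing the total weighted overlap is NP-hard in the strong sense, and has no FPTAS unless P = NP. Both statements hold even if $c_1=\dots=c_m=0$.*

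**Theorem 1.2.** *Let $m=1$ and $n\ge2$, and let all processing times, all weights and the cost be integers in $[0,P]$, where $P\ge1$. An optimal schedule can be computed in time $(nP)^{O(\log n)}$. Consequently, the case $m=1$ is not strongly NP-hard unless every problem in NP can be solved in time $2^{O(\log^2L)}$ on inputs of length $L$.*

Section 2 proves Theorem 1.1. For large $m$ the objective has an expansion in powers of $1/(m+1)$. In this expansion a small job can be made to charge a quadratic penalty for missing a prescribed partial sum.

The usual ways of exploiting small data do not give Theorem 1.2. The $i$-th completion time of a synchronized schedule may have denominator $2^i$, so a table indexed by time has exponential size. Two schedules can differ in value by $2^{-n}$, so polynomial precision does not identify the optimum either.

Section 3 separates integer parts from fractional parts. This yields a path problem in a graph of size polynomial in $n$ and $P$, in which any two arcs of a path may interact. Section 4 solves that problem. The construction of the graph needs a structural property of optimal schedules, whose proof we postpone to Section 5.

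## 2 Strong NP-Hardness

In this section all costs are zero, $M=m+1$ and $\lambda=1-1/M$. For a permutation $\sigma=(j_1,\dots,j_n)$ of the jobs let
$$F(\sigma)=\sum_{h<i}\lambda^{i-h}p_{j_h}w_{j_i}.$$

**Lemma 2.1.** *If $m\min_jp_j\ge\sum_jp_j$ and $m\min_jw_j\ge\sum_jw_j$, then*
$$\mathrm{OPT}=\lambda\sum_jp_jw_j-\frac1M\min_\sigma F(\sigma).$$

*Proof.* Fix $\sigma$ and number the jobs by their positions in it. Put $t_0=0$ and $t_i=\lambda t_{i-1}+p_i/M$. Since $t_{i-1}\le\sum_jp_j/M\le p_i$, we have $t_i\ge t_{i-1}$. Moreover, $t_i+m(t_i-t_{i-1})=p_i$. We may therefore run job $i$ on all shared processors in $(t_{i-1},t_i)$, with $C_i=t_i$. This schedule $\mathcal S_\sigma$ has value
$$\sum_iw_i(p_i-t_i)=\lambda\sum_ip_iw_i-F(\sigma)/M.$$

Now take any schedule $\mathcal S$. Number the jobs so that $C_1\le\dots\le C_n$, call this order $\sigma$, and put $e_i=p_i-C_i$. All pieces of the first $i$ jobs lie in $(0,C_i)$, so
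$$e_i+\frac1m\sum_{h\le i}e_h\le p_i.\tag{1}$$
Let $u_n=0$ and $u_{i-1}=\lambda u_i+w_i/M$. The numbers $z_i=w_i-u_{i-1}=m(u_{i-1}-u_i)$ are non-negative, because $u_{i-1}\le\sum_jw_j/M\le w_i$.

Multiply (1) by $z_i$ and sum over $i$. The coefficient of $e_h$ is $z_h+u_{h-1}=w_h$, so $\Sigma(\mathcal S)\le\sum_iz_ip_i$. The schedule $\mathcal S_\sigma$ satisfies every inequality (1) with equality and hence attains this bound. ∎

An instance of 3-Partition consists of positive integers $B$ and $a_1,\dots,a_{3N}$, where $B/4<a_j<B/2$ and $A:=\sum_ja_j=NB$. The question is whether the $a_j$ can be split into $N$ groups of sum $B$. This is NP-complete in the strong sense [9]. Assume $N\ge2$ and set
$$K=3NA^2,\qquad n=3N+(N-1)K,\qquad M=20n^2A^2,\qquad m=M-1.$$
We create $n$ jobs of two kinds:

- (a) for each $j\in\{1,\dots,3N\}$, an *item* whose processing time and weight both equal $Ma_j$;
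- (b) for each $q\in\{1,\dots,N-1\}$, $K$ *markers of type $q$*, each with processing time $2A+qB$ and weight $3A-qB$.

Every processing time is at least $2A$, and their sum is at most $MA+3nA\le2mA$. The same holds for the weights, so Lemma 2.1 applies.

Given a permutation $\sigma$ and a marker $\mu$, let $q_\mu$ be the type of $\mu$, and let $s_\mu$ be the sum of the numbers $a_j$ over the items that precede $\mu$.

**Lemma 2.2.** *There is an integer $F_0$, computable in time polynomial in $N$ and $B$, such that every permutation $\sigma$ satisfies*
$$\Bigl|F(\sigma)-F_0-M\Bigl(\sum_\mu(s_\mu-q_\mu B)^2-D(\sigma)\Bigr)\Bigr|\le\frac M4$$
*for some $D(\sigma)\in[0,K/2]$.*

*Proof.* For two jobs at distance $d\le n$ in $\sigma$ we use
$$1-\frac dM\le\lambda^d\le1-\frac dM+\frac{d^2}{2M^2}.$$
There are three kinds of pairs.

- Items $i$ and $j$ contribute $M^2a_ia_j-Md\,a_ia_j$, plus an error in $[0,n^2a_ia_j/2]$. These errors total at most $n^2A^2/4$.
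- An item $j$ and a marker $\mu$ contribute $Ma_jw_\mu$ if $j$ comes first and $Ma_jp_\mu$ otherwise, plus an error in $[-3nAa_j,0]$. These errors total at least $-3n^2A^2$.
- All pairs of markers together contribute between $0$ and $9n^2A^2/2$. We count this as error.

The total error is thus at most $5n^2A^2=M/4$ in absolute value.

Let $d'_{ij}\le3N$ be the distance between items $i$ and $j$ once the markers are deleted, and put $D(\sigma)=\sum_{i<j}d'_{ij}a_ia_j$. Then $0\le D(\sigma)\le K/2$. A marker adds one to the distance of every pair of items that it separates. Hence the sum of $d\,a_ia_j$ over all pairs of items equals $D(\sigma)+\sum_\mu s_\mu(A-s_\mu)$.

Consequently, a marker with $q_\mu=q$ and $s_\mu=s$ adds to the coefficient of $M$ the amount
$$s(3A-qB)+(A-s)(2A+qB)-s(A-s)=(s-qB)^2+2A^2+qB(A-qB).$$
The lemma follows with
$$F_0=M^2\sum_{i<j}a_ia_j+MK\sum_{q=1}^{N-1}\bigl(2A^2+qB(A-qB)\bigr).\qquad∎$$

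The term $D(\sigma)$ is the objective of the Wiener maximum quadratic assignment problem, which is NP-hard but solvable in pseudo-polynomial time [3]. Strong hardness comes from the markers.

*Proof of Theorem 1.1.* Suppose that a partition exists. List its groups one after another, and place the markers of type $q$ directly after the $q$-th group. All squares in Lemma 2.2 vanish, so $\min F\le F_0+M/4$.

Suppose that no partition exists. Then for every $\sigma$ there is a $q\in\{1,\dots,N-1\}$ such that $qB$ is not a prefix sum of the numbers $a_j$, taken in the order $\sigma$. Each of the $K$ markers of this type contributes a square of at least 1. Thus
$$\min F\ge F_0+MK/2-M/4\ge F_0+5M/4.$$

Let $S=\sum_jp_jw_j$ and $T=\lambda S-F_0/M-1/4$. By Lemma 2.1, $\mathrm{OPT}\ge T$ in the first case and $\mathrm{OPT}\le T-1$ in the second. The numbers $n$, $m$, $S$ and all job data are polynomial in $N$ and $B$, which proves strong NP-hardness.

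Finally, $\mathrm{OPT}\le S$. An FPTAS run with $\varepsilon=1/(2S)$ would have additive error at most $1/2$, and would distinguish the two cases in polynomial time. ∎

**Corollary 2.3.** *Consider a single machine without idle time on which job $j$, if started at time $t$, takes $p_j-bt$ time units. If the common rate $b$ is part of the input, then minimizing total weighted completion time is strongly NP-hard, even when $1/b$ is an integer and $b\sum_jp_j<\min_jp_j$.*

*Proof.* Take the jobs above and $b=1/M$. The order $\sigma$ has total weighted completion time $\sum_jp_jw_j+F(\sigma)$. ∎

## 3 A Path Formulation

From now on $m=1$. We subtract the cost from every weight, and discard the jobs whose weight or processing time is then not positive. So the cost is zero and $p_j,w_j\in\{1,\dots,P\}$. We assume that at least one job remains.

For a sequence $\sigma=(j_1,\dots,j_k)$ of distinct jobs define
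$$t_0=0,\quad t_i=\frac{t_{i-1}+p_{j_i}}2,\qquad u_k=0,\quad u_{i-1}=\frac{u_i+w_{j_i}}2,\tag{2}$$
$$\mathrm{val}(\sigma)=\sum_{i=1}^kw_{j_i}(t_i-t_{i-1}).$$
All $t_i$ and $u_i$ lie in $[0,P)$.

The sequence is *feasible* if $p_{j_i}\ge t_{i-1}$ for all $i$. It then describes the synchronized schedule that runs $j_i$ on the shared processor in $(t_{i-1},t_i)$, and this schedule has value $\mathrm{val}(\sigma)$. Some optimal schedule has this form ([5, Lemma 4.3]; also [7, Theorem 1.1]). Hence $\mathrm{OPT}$ is the largest value of a feasible sequence. We call a feasible sequence of that value *optimal*.

The following lemma limits what must be remembered about the jobs already used. It is proved in Section 5.

**Lemma 3.1.** *In time polynomial in $n$ and $P$ one can compute a family $\mathcal R$ of at most $(n+1)^2P^4$ job sets with the following property. Some optimal sequence satisfies $p_{j_i}>t_{i-1}$ for $1\le i\le k$, and*
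$$R_i:=\{j:p_j>t_i\}\setminus\{j_1,\dots,j_i\}\in\mathcal R\qquad\text{for }0\le i\le k.$$

A *labelled graph* of *width* $W$ has layers $0,\dots,k$, each with at most $W$ nodes. An arc of *level* $i$ leads from layer $i-1$ to layer $i$, and parallel arcs are allowed. Each arc $e$ carries an integer $\gamma_e$ and two bits $x_e,y_e\in\{0,1\}$. A path is *complete* if it leads from layer $0$ to layer $k$.

For any path $\pi$, write $\gamma_i,x_i,y_i$ for the labels of its arc of level $i$. With sums taken over the levels that $\pi$ traverses, put
$$X(\pi)=\sum_i2^ix_i,\qquad Y(\pi)=\sum_i2^{-i}y_i,\qquad f(\pi)=\sum_i\gamma_i+\sum_{h<i}2^{h-i}x_hy_i.$$
The functions $X$ and $Y$ are additive under concatenation, whereas
$$f(\pi\rho)=f(\pi)+f(\rho)+X(\pi)Y(\rho).\tag{3}$$

For each $k\in\{1,\dots,n\}$ we build a labelled graph $G_k$ of width $W=(n+1)^2P^6$. The nodes of a layer are the triples $(R,\tau,\omega)\in\mathcal R\times\{0,\dots,P-1\}^2$, where we require $\tau=0$ in layer $0$ and $\omega=0$ in layer $k$. The numbers $\tau$ and $\omega$ stand for the integer parts of $t_i$ and $u_i$.

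Job $j$ gives an arc from $(R,\tau,\omega)$ to a node $(R',\tau',\omega')$ of the next layer if

- (a) $j\in R$, $R'\subseteq R\setminus\{j\}$ and $p_j>\tau$, and
- (b) both $x=\tau+p_j-2\tau'$ and $y=\omega'+w_j-2\omega$ belong to $\{0,1\}$.

The labels of this arc are $x$, $y$ and $\gamma=xy+2\omega x-2w_j(p_j-\tau')$.

**Lemma 3.2.** *The jobs along a complete path $\pi$ of $G_k$ form a feasible sequence $\sigma$ with $f(\pi)=-2\,\mathrm{val}(\sigma)$. For some $k$, an optimal sequence arises in this way.*

*Proof.* The jobs along $\pi$ are distinct by (a). Let $\tau_i$ and $\omega_i$ belong to the node of $\pi$ in layer $i$, and put $\alpha_i=t_i-\tau_i$. By (2) and (b), $\alpha_0=0$ and $2\alpha_i=\alpha_{i-1}+x_i$. Hence $0\le\alpha_i<1$ and
$$2\alpha_i=x_i+\sum_{h<i}2^{h-i}x_h.\tag{4}$$
In particular $p_{j_i}\ge\tau_{i-1}+1>t_{i-1}$, so $\sigma$ is feasible.

Since $t_i-t_{i-1}=p_{j_i}-t_i$ and $w_{j_i}=2\omega_{i-1}-\omega_i+y_i$, we have
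$$\mathrm{val}(\sigma)=\sum_iw_{j_i}(p_{j_i}-\tau_i)-\sum_i(2\omega_{i-1}-\omega_i)\alpha_i-\sum_iy_i\alpha_i.$$
As $\alpha_0=\omega_k=0$, the middle sum equals $\sum_i\omega_{i-1}(2\alpha_i-\alpha_{i-1})=\sum_i\omega_{i-1}x_i$. Substituting (4) into the last sum gives $-2\,\mathrm{val}(\sigma)=f(\pi)$.

For the second statement, take the sequence of Lemma 3.1 and the nodes $(R_i,\lfloor t_i\rfloor,\lfloor u_i\rfloor)$. Condition (a) holds because $p_{j_i}>t_{i-1}$ and the $t_i$ increase. Condition (b) follows from (2), since $\lfloor(t+p)/2\rfloor=\lfloor(\lfloor t\rfloor+p)/2\rfloor$ for every integer $p$. ∎

## 4 Exact Algorithm

We now minimize $f$ over the complete paths of an arbitrary labelled graph. Nodes that cannot be reached from layer $0$ are deleted. For a node $a$ of layer $i$ let
$$V_a(s)=\min\{f(\pi)+sX(\pi):\ \pi\text{ leads from layer }0\text{ to }a\},\qquad0\le s\le2^{-i}.$$
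This function is concave and piecewise linear. By its *pieces* we mean its maximal non-degenerate intervals of linearity. By (3), each node $b$ of a layer $i\ge1$ satisfies
$$V_b(s)=\min_{e=(a,b)}\bigl\{V_a(s+2^{-i}y_e)+\gamma_e+2^ix_es\bigr\},\tag{5}$$
and the argument of $V_a$ lies in its domain.

---

**Procedure** Envelope

**Input:** A labelled graph that has a complete path.

**Output:** A complete path that minimizes $f$.

- (E1) At each node of layer $0$, store the path without arcs.
- (E2) For $i=1,\dots,k$ and each node $b$ of layer $i$, extend the stored paths along all arcs entering $b$. Compute the lower envelope of the resulting lines $f(\pi)+sX(\pi)$ on $[0,2^{-i}]$. Store at $b$ one path for each piece.
- (E3) Return a path with the smallest $f$ among those stored in layer $k$.

---

By (5) and induction, the envelope computed at $b$ is $V_b$. Taking $s=0$ in layer $k$ shows that the procedure is correct. All numbers have polynomial bit length, so the running time is polynomial in the size of the graph and in the numbers of pieces of the functions $V_b$.

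It remains to bound these numbers. We first treat paths for which one of the two bit strings is prescribed.

### 4.1 One Prescribed Bit String

**Lemma 4.1.** *Consider a graph of width $W$ with layers $0,\dots,\ell$, in which every node is reachable from a single node that forms layer $0$. Let each arc $e$ of level $i$ have length $\gamma_e+x_e\phi_i(s)$, where $\gamma_e\in\mathbb Z$, $x_e\in\{0,1\}$, and $\phi_i(s)=\kappa_i+2^{i-\ell}s$ with $\kappa_i\in\mathbb R$. Then the distance $d_a(s)$ from layer $0$ to any node $a$ has at most $\ell W^2+1$ pieces on $[0,1]$.*

*Proof.* We construct sets $Z_i$ of at most $iW^2$ points with the following property. On each component of $(0,1)\setminus Z_i$, and for all nodes $a,b$ of layer $i$, the function $d_a$ is linear and $\lfloor d_a-d_b\rfloor$ is constant. We start with $Z_0=\emptyset$.

Let $a$ be in layer $i\ge1$. The length of a path to $a$ has slope in $[2^{i-\ell},2)$ if its last arc has $x_e=1$, and in $[0,2^{i-\ell})$ otherwise. By concavity there is a point $s_a\in[0,1]$ such that the slopes of $d_a$ are at least $2^{i-\ell}$ to its left and smaller to its right. Inside a piece, every shortest path has the same slope as $d_a$. By continuity,
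$$d_a=\begin{cases}\phi_i+\min\{\gamma_e+d_{a'}:e=(a',a),\ x_e=1\}&\text{on }(0,s_a),\\[2pt]\min\{\gamma_e+d_{a'}:e=(a',a),\ x_e=0\}&\text{on }(s_a,1).\end{cases}\tag{6}$$

Add all the points $s_a$ to $Z_{i-1}$, and let $J$ be one of the resulting components. The $\gamma_e$ are integers, so whether $\gamma_e+d_{a'}\ge\gamma_{e'}+d_{a''}$ holds depends only on $\lfloor d_{a'}-d_{a''}\rfloor$. This floor is constant on $J$. Hence one arc attains the minimum in (6) throughout $J$, and $d_a$ is linear there.

Now take two nodes $a,b$ of layer $i$ with $s_a\le s_b$. If $J$ lies outside $(s_a,s_b)$, the same case of (6) applies to both nodes. Then $d_a-d_b$ equals an integer plus a difference of two distances in layer $i-1$. So the floors of $d_a-d_b$ and $d_b-d_a$ are constant on $J$.

On $(s_a,s_b)$ the function $d_b-d_a$ is strictly increasing with slopes below 2. It is therefore an integer at no more than two points, and we add these as well. Altogether we have added at most $W+2\binom W2=W^2$ points. ∎

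We return to labelled graphs and fix a rule for breaking ties. Give the arcs distinct powers of two as *ranks*, and let the rank of a path be the sum of the ranks of its arcs. The *best* path for an objective is its minimizer of smallest rank.

Let $a$ be in layer $h$ and $b$ in layer $i>h$. A path from $a$ to $b$ is *relevant* if it is the best such path for the objective $f+rY+sX$, for some $r\in[0,2^{h+1}]$ and $s\in[0,2^{-i}]$. Put $\Lambda=2kW^2+3$.

**Lemma 4.2.** *At most $\Lambda$ relevant paths from $a$ to $b$ have a given value of $Y$, and at most $\Lambda$ have a given value of $X$.*

*Proof.* The value of $Y$ determines the bits $y_{h+1},\dots,y_i$. Delete the arcs that disagree with them, and the nodes not reachable from $a$. On the remaining paths $rY$ is constant. Furthermore, $f+sX$ is a sum of arc lengths, where an arc $e$ of level $l$ has length
$$\gamma_e+x_e\Bigl(\sum_{l<l'\le i}2^{l-l'}y_{l'}+2^ls\Bigr).$$
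Lemma 4.1 applies with $\ell=i-h$ and parameter $2^is\in[0,1]$. So the minimum has at most $kW^2+1$ pieces.

The set of minimizers is constant in the interior of each piece. Counting the endpoints of the pieces too, there are at most $\Lambda$ different sets of minimizers. A relevant path with the given $Y$ is the path of smallest rank in one of them.

If instead $X$ is given, we delete the arcs that disagree with $x_{h+1},\dots,x_i$. Now $sX$ is constant, and $f+rY$ is a sum of arc lengths
$$\gamma_e+y_e\Bigl(\sum_{h<l'<l}2^{l'-l}x_{l'}+2^{-l}r\Bigr).$$
Reverse the arcs, so that paths start at $b$ and level $l$ becomes level $i+1-l$. Lemma 4.1 applies with parameter $2^{-h-1}r\in[0,1]$, and we conclude as before. ∎

### 4.2 Counting the Pieces

**Lemma 4.3.** *Every function $V_z$ has at most $2\Lambda W^2\,(2W^3\Lambda^2)^{\lceil\log_2k\rceil}$ pieces.*

*Proof.* Let $z$ be in layer $q\ge1$. Let $\mathcal E$ consist of the best paths from layer $0$ to $z$ for the objectives $f+sX$ with $0\le s<2^{-q}$. The function $V_z$ has at most $|\mathcal E|$ pieces.

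For $\pi\in\mathcal E$ let $\pi[h,i]$ denote its part between layers $h$ and $i$. Fix a parameter $s$ for which $\pi$ is best, and put $s_i(\pi)=s+Y(\pi[i,q])$. Then
$$0\le s_i(\pi)<2^{-i},\qquad0\le X(\pi[0,h])<2^{h+1}.\tag{7}$$

Replace $\pi[h,i]$ by a path $\rho$ with the same ends. By (3), the objective $f+sX$ then equals
$$f(\rho)+X(\pi[0,h])\,Y(\rho)+s_i(\pi)\,X(\rho)$$
plus a term that does not depend on $\rho$. Since ranks are additive, every subpath of $\pi$ is relevant. In the same way, $\pi[0,i]$ minimizes $f+s_i(\pi)X$ among all paths from layer $0$ to its last node.

Let $\nu(h,i)$ be the number of distinct subpaths $\pi[h,i]$ with $\pi\in\mathcal E$. We claim that for $h<g<i$,
$$\nu(h,i)\le W^3\Lambda^2\bigl(\nu(h,g)+\nu(g,i)\bigr).\tag{8}$$
Fix one node in each of the layers $h$, $g$ and $i$, and consider the paths of $\mathcal E$ through these three nodes. Assign to each of them the pair
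$$\bigl(X(\pi[h,g]),\ Y(\pi[g,i])\bigr).$$

Suppose that two of these paths satisfy $Y(\pi[g,i])<Y(\pi'[g,i])$. The two values differ by at least $2^{-i}$. As $s_g(\pi)=Y(\pi[g,i])+s_i(\pi)$, and likewise for $\pi'$, (7) gives $s_g(\pi)<s_g(\pi')$.

The prefixes $\pi[0,g]$ and $\pi'[0,g]$ end at the same node and are optimal for these two parameters. Adding their optimality inequalities yields $X(\pi[0,g])\ge X(\pi'[0,g])$. By (7), $X(\pi[h,g])$ is $X(\pi[0,g])$ rounded down to a multiple of $2^{h+1}$. Hence
$$X(\pi[h,g])\ge X(\pi'[h,g]).$$

The distinct pairs can therefore be listed so that the first coordinate never increases and the second never decreases. Each step in the list produces a new value in at least one coordinate, so there are at most $\nu(h,g)+\nu(g,i)$ pairs.

By Lemma 4.2, a pair leaves at most $\Lambda$ choices for $\pi[h,g]$ and at most $\Lambda$ choices for $\pi[g,i]$. Summing over the at most $W^3$ choices of the three nodes proves (8).

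Lemma 4.2 also gives $\nu(i-1,i)\le2\Lambda W^2$. Applying (8) recursively at midpoints yields the stated bound on $|\mathcal E|=\nu(0,q)$. ∎

*Proof of Theorem 1.2.* Construct $G_1,\dots,G_n$, and run Procedure Envelope on each graph that has a complete path. By Lemma 3.2, a returned path with the smallest $f$ gives an optimal sequence, and hence an optimal schedule.

The graphs have size polynomial in $n$ and $P$, and $k\le n$. By Lemma 4.3, at most $(nP)^{O(\log n)}$ paths are stored at any node, which gives the running time. On unary inputs of length $L$ this time is $2^{O(\log^2L)}$. Polynomial reductions preserve such a bound, which proves the last statement. ∎

## 5 Structure of Optimal Schedules

This section proves Lemma 3.1. Expanding (2) shows that every sequence, feasible or not, satisfies
$$\mathrm{val}(\sigma)=\frac12\sum_ip_{j_i}w_{j_i}-\sum_{h<i}2^{h-i-1}p_{j_h}w_{j_i}=\sum_ip_{j_i}(u_{i-1}-u_i).\tag{9}$$
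In the middle expression, the pairs separated by the gap after position $i$ contribute $-t_iu_i$. Inserting a job $j$ into this gap halves that contribution and adds $\frac12(p_jw_j-t_iw_j-p_ju_i)$. The insertion therefore changes the value by
$$\tfrac12(p_j-t_i)(w_j-u_i).\tag{10}$$

An insertion or an exchange may destroy feasibility. The next lemma shows that this does no harm in the cases we need.

**Lemma 5.1.** *Suppose that for some $r\ge0$ a sequence $\sigma$ satisfies $p_{j_i}\ge t_{i-1}$ for all $i\le r$, and $w_{j_i}\ge u_i$ for all $i>r$. Then $\mathrm{val}(\sigma)\le\mathrm{OPT}$.*

*Proof.* We use induction on the length of $\sigma$. If $\sigma$ is feasible, there is nothing to prove. Otherwise let $i$ be the first index with $p_{j_i}<t_{i-1}$, so that $i>r$. By (10), deleting $j_i$ changes the value by $-\frac12(p_{j_i}-t_{i-1})(w_{j_i}-u_i)\ge0$. The shorter sequence satisfies the hypothesis with $r=i-1$. ∎

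Number the jobs by non-decreasing processing time, and break ties by non-increasing weight.

**Lemma 5.2.** *Some optimal sequence has the following properties.*

- (i) *For all $i$, $p_{j_i}>t_{i-1}$ and $w_{j_i}>u_i$. Thus the $t_i$ strictly increase and the $u_i$ strictly decrease.*
- (ii) *If $p_j>t_i$ and $w_j>u_i$ for some $i\in\{0,\dots,k\}$, then $j$ occurs in the sequence.*
- (iii) *If $h<i$ and the jobs $j_h,j_i$ have equal processing times or equal weights, then $j_h<j_i$.*

*Proof.* Take a shortest optimal sequence, and arrange identical jobs in it by their numbers.

Deleting a job does not delay any later job, so it preserves feasibility. It must therefore strictly decrease the value. By (10), $(p_{j_i}-t_{i-1})(w_{j_i}-u_i)>0$. The first factor is non-negative, and (i) follows.

Suppose that $j$ violates (ii), and insert it after position $i$. The value increases by (10). The new sequence satisfies the hypothesis of Lemma 5.1 with $r=i+1$, a contradiction.

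For (iii), suppose first that $p_{j_h}=p_{j_i}$ and $w_{j_h}<w_{j_i}$. By (2) and (i), $t_h-t_{h-1}>t_i-t_{i-1}$. Exchanging the two jobs leaves all times unchanged and increases the value, which is impossible.

Suppose next that $w_{j_h}=w_{j_i}$ and $p_{j_h}>p_{j_i}$. By (2) and (i), $u_{i-1}-u_i>u_{h-1}-u_h$. The exchange leaves $u_0,\dots,u_k$ unchanged and increases the value by (9). This contradicts Lemma 5.1 with $r=0$. ∎

*Proof of Lemma 3.1.* Take the sequence of Lemma 5.2. Fix $i$, and put $\tau=\lfloor t_i\rfloor$ and $\omega=\lfloor u_i\rfloor$. The jobs with $p_j>t_i$ and $w_j>u_i$ fall into three sets:
$$\begin{aligned}Q_0&=\{j:p_j\ge\tau+2,\ w_j\ge\omega+2\},\\Q_1&=\{j:p_j=\tau+1,\ w_j\ge\omega+1\},\\Q_2&=\{j:p_j\ge\tau+2,\ w_j=\omega+1\}.\end{aligned}$$
These sets depend only on $\tau$ and $\omega$. By (ii), all their jobs occur in the sequence.

We claim that $|Q_0|\le2\log_2P$. We may assume $Q_0\ne\emptyset$, so that $\tau+2\le P$ and $\omega+2\le P$. As $h$ goes from $0$ to $i$, the quantity $\tau+2-t_h$ decreases from at most $P$ to a value greater than 1. It is at least halved whenever $j_h\in Q_0$. Thus at most $\log_2P$ of the first $i$ jobs belong to $Q_0$. The same argument applied to $\omega+2-u_h$, as $h$ goes from $k$ down to $i$, bounds the number of later jobs in $Q_0$. This proves the claim.

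By (i), each of the first $i$ jobs has weight greater than $u_i$. Hence $R_i$ arises from $\{j:p_j\ge\tau+1\}$ by removing those of the first $i$ jobs that lie in $Q_0\cup Q_1\cup Q_2$. By (ii) and (iii), the jobs removed from $Q_1$ form an initial segment of $Q_1$ in the job numbering. The same holds for $Q_2$.

To obtain $\mathcal R$, enumerate all pairs $(\tau,\omega)\in\{0,\dots,P-1\}^2$ for which $|Q_0|\le2\log_2P$. For each pair, enumerate all subsets of $Q_0$ and all initial segments of $Q_1$ and $Q_2$. This gives at most $P^2\cdot P^2\cdot(n+1)^2$ sets, and every $R_i$ is among them. ∎

## 6 Conclusions and Open Problems

Shared processor scheduling of multiprocessor jobs is strongly NP-hard when the number of shared processors is part of the input. This answers the complexity question of [7] for the general problem. The hardness comes from the order of the jobs alone: the hard instances have no fees, and have optimal schedules in which every job uses every shared processor. With one shared processor and polynomially bounded integer data, an optimal schedule can be found in quasi-polynomial time.

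Theorem 1.2 falls short of a pseudo-polynomial algorithm, and we do not know whether the factor $\log n$ in its exponent can be removed. It is lost only in the recursion (8). The theorem gives no efficient algorithm for data written in binary, and ordinary NP-hardness for fixed $m$ is not addressed here.

We also leave open whether the problem is strongly NP-hard for some fixed $m\ge2$. Section 4 relies on the fact that binary expansions are ordered by their leading digits. With $m$ processors the base becomes $(m+1)/m$, and this property fails.
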